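# Learning among Many Investments: The Welfare Cost of Bandit Feedback in Threshold Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the welfare lost while an investor learns which costly investment to make before a truthful auction. Li, Zhang and Zheng (2025) bound this loss by her regret, and their regret bound is polynomial in the number $|I|$ of investments. We ask whether that dependence is necessary. The investor sees only her utility. The state, which determines her value, and her price are hidden and may change arbitrarily. First, we show that in every threshold auction with $|S|$ states she can guarantee regret $6\sqrt{|S|T\log|I|}$ over $T$ rounds, and $O(|S|\sqrt{T\log T})$ however large $I$ is. These guarantees are optimal up to logarithmic factors. Second, we show that they depend on the payment rule. With lump-sum rebates, which change no incentive, the optimal regret for a single state becomes $\Theta(\min\{\sqrt{|I|T},T^{3/5}\})$. Payment rules that are equivalent for an investor who best responds can thus produce different welfare when she has to learn.

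## 1 Introduction

Bidders often shape their values before they bid. An advertiser designs a campaign before buying impressions, and a carrier builds a network before buying spectrum. The Vickrey–Clarke–Groves (VCG) mechanism makes a single investor's best response efficient (Rogerson, 1992). Akbarpour et al. (2023) identify the approximation algorithms that keep their welfare guarantee under such investment. Li, Zhang and Zheng (2025) extend the guarantee to an investor who learns from her realized utilities: total welfare is at least a $\beta$ fraction of the optimum, less her regret.

The force of this extension depends on how small the regret can be. Li et al. treat the investments as unrelated bandit arms and obtain $O(\sqrt{T|I|\log|I|})$. But an investment specifies a value in each state, so the set $I$ is naturally large. An advertiser who may or may not tailor her campaign to each of forty audience segments has $2^{40}$ options. The bound says nothing until she has taken part in more auctions than that.

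Two obstacles stand in the way of a better bound. The state is hidden, so she cannot tell whether a low surplus came from a low value or a high price. Her feedback is also censored, since every lost auction looks the same. Together, they typically prevent the result of one investment from revealing what another would have earned. This leads to our question: *does the welfare cost of learning have to grow with the number of investments, or does the structure of a truthful auction limit it?*

We show that threshold payments limit it. The two obstacles together cost no more, in the worst case and up to logarithmic factors, than the hidden state alone. Truthfulness by itself does not suffice.

### 1.1 An Example

Consider a second-price auction with two states and three investments.

| Investment | $A$ | $B$ | $C$ |
|---|---|---|---|
| Value in state 1 | 3 | 2 | 2 |
| Value in state 2 | 2 | 3 | 0 |

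Let $\tau\ge0$ be the highest competing bid. The investor knows her costs, so her utility reveals her surplus $y=(\text{value}-\tau)^+$.

Suppose she chooses $A$ and sees surplus 2. Either the state is 1 and $\tau=1$, in which case $C$ would have earned 1, or the state is 2 and $\tau=0$, in which case $C$ would have earned 0. A surplus of 2 from $B$ is ambiguous too. Nevertheless, in both states and for every $\tau\geq 0$,
$$y_C=(y_A-1)^+-(y_B-2)^+ .$$
She can therefore toss a fair coin between $A$ and $B$ and record $2(y_A-1)^+$ or $-2(y_B-2)^+$. This is an unbiased estimate of $y_C$, obtained without trying $C$ or learning the state.

The identity uses the fact that a surplus at one price determines the surplus at all higher prices. For general values, such identities can be long and have large coefficients, so they might give very noisy estimates. We show that the noise can always be kept small on average.

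### 1.2 Summary of Main Results

Our main result is a learning algorithm with regret $6\sqrt{|S|T\log|I|}$ in every threshold auction (Theorem 3.1). It needs no assumption on the investments or on how states and prices evolve. Consequently, a $\beta$-approximation for static investment keeps its ratio up to an additive loss $O(|S|\sqrt{T\log T})$, whatever the number of investments. The ratio also survives against the time-varying benchmark if the optimal investment changes rarely. Proposition 3.6 gives a nearly matching lower bound on the welfare loss.

Additionally, we add a lump-sum rebate to the payment rule. With one state, the optimal regret rises from at most $O(\sqrt{T\log T})$ to $\Theta(T^{3/5})$ for large investment sets (Theorem 3.7). The lower bound holds for a standard redistribution mechanism, and also for the VCG mechanism with two goods.

### 1.3 Related Literature

Our model and the reduction from welfare to regret are those of Li et al. (2025), who build on Akbarpour et al. (2023). General bandit methods give regret $O(\sqrt{|I|T})$ in this model (Auer et al., 2002; Audibert and Bubeck, 2009). Discretizing the values, as in Lipschitz bandits (Kleinberg et al., 2019), gives $O(T^{(|S|+1)/(|S|+2)})$. To our knowledge, no earlier bound for this model is $\widetilde O(\sqrt T)$ uniformly over investment sets, even for two states.

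Two special cases of Theorem 3.1 are known, up to constant or logarithmic factors. If prices are zero, the problem is an adversarial linear bandit in dimension $|S|$ (Dani et al., 2007; Bubeck et al., 2012). If there is one state, higher values reveal the utilities of lower ones, and methods for one-sided feedback apply (Alon et al., 2017; Cesa-Bianchi et al., 2017). Neither argument covers the general case. Utility vectors can span all $|I|$ dimensions, and no investment need reveal the utility of any other. Work on learning to bid (Weed et al., 2016; Feng et al., 2018; Guo et al., 2022) and on censored demand (Lugosi et al., 2017) exploits related feedback, but there the learner chooses bids or stock levels rather than a state-dependent value.

We take least-squares estimation from linear bandits, and the variance bonus from Auer et al. (2002) and Bartlett et al. (2008). Our contribution is an encoding of the feedback under which a trace identity bounds the variance. The identity is elementary linear algebra, and we claim only its use here. Our lower bounds use the change of measure of Auer et al. (2002). Proposition 3.6 adapts the usual product construction for linear bandits. Hiding a good action by matching the feedback of all the others appears in Chen et al. (2021). The upper bound in Theorem 3.7 uses the idea behind Dudley's (1974) approximation of convex bodies.

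## 2 Model

### 2.1 Allocation and Threshold Auction

Each bidder in a finite set $N$ is either packed or not. Bidder $n$ has value $v_n\in[0,1]$ for being packed and value zero otherwise. An **allocation algorithm** $x$ maps a value profile $v$ and a feasible set $A\subseteq\{0,1\}^N$ to an allocation in $A$. Its **welfare** is $W_x(v,A)=\sum_n v_nx_n(v,A)$. The **optimal welfare** $W^*(v,A)$ is the maximum of the same sum over $A$.

We assume that $x$ is monotone, so a packed bidder stays packed when her value rises. Her **threshold** $\tau\in[0,1]$ is the infimum of the values at which she is packed, or 1 if there are none. It does not depend on her own report. In the **threshold auction**, packed bidders pay their thresholds and the others pay nothing. The auction is truthful, and a bidder with value $v_n$ receives surplus $(v_n-\tau)^+$.

### 2.2 Static Investment Environment

Fix a finite set $S$ of states and an investor $\iota\in N$. She has a finite set $I$ of **investments**. Investment $i$ has a value $\nu_i:S\to[0,1]$ and a cost $c_i\in\mathbb R$, and some investment, labelled $0$, is free. A random state determines her value, the other values and the feasible set. She invests before it is drawn, and her cost is subtracted from both utility and welfare.

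The algorithm $x$ is a **$\beta$-approximation for static investment**, where $\beta\in[0,1]$, if the following holds in every such instance. Each investment that maximizes her expected utility yields at least $\beta$ times the largest expected optimal welfare of any investment.

Akbarpour et al. (2023) prove this property for every monotone $\beta$-approximate allocation algorithm that excludes confirming negative externalities (XCONE). Examples include SmartGreedy and an approximation scheme for the knapsack problem.

### 2.3 Dynamic Learning Environment

There are $T\ge2$ rounds and a fixed set $I$, with $|I|\ge2$ and costs normalized to $[0,1]$. Each round has its own state distribution and its own map from states to the other values and the feasible set. These are arbitrary and fixed in advance. In round $t$, the state $s_t$ is drawn independently of the investor's choices and determines her threshold $\tau_t$. Investment $i$ has **utility**
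$$u_t(i)=y_t(i)-c_i,\qquad y_t(i)=(\nu_i(s_t)-\tau_t)^+ .$$
The investor knows $T$ and the pairs $(\nu_i,c_i)$. She chooses $a_t\in I$ and observes only $u_t(a_t)$. Her **regret** is
$$\mathrm{Reg}=\mathbf E\Big[\max_{i\in I}\sum_t u_t(i)-\sum_t u_t(a_t)\Big].$$

Let $w_t(i)$ and $w_t^*(i)$ be the realized welfare of $x$ and the optimal welfare under investment $i$, both net of $c_i$. The achieved welfare and the two benchmarks of Li et al. are
$$\widetilde W_x=\mathbf E\sum_t w_t(a_t),\qquad \widetilde W^*=\max_i\sum_t\mathbf E\,w^*_t(i),\qquad \widetilde W^*_{\rm dyn}=\sum_t\max_i\mathbf E\,w^*_t(i).$$

We use their reduction in the following form. The proof is their cost-adjustment argument, except that we retain a free investment, as the static definition requires.

**Lemma 2.1.** *If $x$ is a $\beta$-approximation for static investment, then in every round and state, for all $i,j\in I$,*
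$$w_t(j)\ge\beta w_t^*(i)-\beta\,[u_t(i)-u_t(j)]-(1-\beta)\,[u_t(0)-u_t(j)].$$
*In particular, $\widetilde W_x\ge\beta\widetilde W^*-\mathrm{Reg}$.*

*Proof.* Form a static instance in which the realized state is certain and the investments are $0,i,j$. Raise the cost of each $l\in\{0,i,j\}$ by $u_t(l)-u_t(0)$, which may be negative. Investment $0$ stays free. All three now have utility $u_t(0)$, so $j$ is a best response. Hence
$$w_t(j)-u_t(j)+u_t(0)\ge\beta\,[w_t^*(i)-u_t(i)+u_t(0)],$$
which rearranges to the first claim. For the second, set $j=a_t$, sum over $t$ and take expectations. ∎

## 3 Main Results

Section 3.1 gives the learning algorithm and its welfare guarantees. Section 3.2 shows that they are nearly optimal. Section 3.3 shows that they fail for other truthful mechanisms.

### 3.1 Learning in Threshold Auctions

**Theorem 3.1.** *In every threshold auction, Algorithm 1 below guarantees*
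$$\mathrm{Reg}\le6\sqrt{|S|\,T\log|I|}.$$
*The number of arithmetic operations per round is polynomial in $|I|$, $|S|$ and $T$.*

Together with Lemma 2.1, the theorem and its proof give two welfare guarantees.

**Corollary 3.2.** *If $x$ is a $\beta$-approximation for static investment, the investor has a learning algorithm under which*
$$\widetilde W_x\ge\beta\widetilde W^*-\min\Big\{6\sqrt{|S|T\log|I|},\ 6|S|\sqrt{T\log T}+1\Big\}.$$

**Corollary 3.3.** *Suppose in addition that some sequence of investments attaining $\widetilde W^*_{\rm dyn}$ changes at most $L$ times. An investor who knows $L$ has a learning algorithm under which*
$$\widetilde W_x\ge\beta\widetilde W^*_{\rm dyn}-6\sqrt{|S|T(L+1)\log(|I|T)}.$$

The main difficulty is to estimate all surpluses from one observation. We write each surplus in unary, as a row of length $K$, and stack the rows of all investments into a matrix. On a price grid of mesh $1/K$, the possible matrices span a space of dimension at most $|S|K$. A bound in terms of that dimension would be too weak, because $K$ must grow with $T$.

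However, the investor needs only the *sum* of each row, which is one direction out of $K$. For an arbitrary subspace, that direction could carry all of the variance. Our subspace is special: raising the price by one grid step shifts every row to the left. This forces the row sums to carry exactly a $1/K$ share.

Formally, give $\mathbb R^{I\times K}$ the entrywise inner product, and index its columns by $0,\dots,K-1$. Let $Z$ shift every row one place to the left, dropping the first entry and appending a zero. Let $E_i$ have ones in row $i$ and zeros elsewhere.

**Lemma 3.4.** *Let $V\subseteq\mathbb R^{I\times K}$ be a subspace with $ZV\subseteq V$, and let $P$ be the orthogonal projection onto $V$. Then $\sum_{i\in I}\|PE_i\|^2=\dim V$.*

*Proof.* Let $R=Z+Z^2+\dots+Z^{K-1}$. The operator $J:F\mapsto\sum_i\langle E_i,F\rangle E_i$ replaces each entry by the sum of its row. Splitting that sum into the entry itself, the entries to its right and the entries to its left gives $J=\mathrm{Id}+R+R^\top$.

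The operator $R$ is nilpotent and preserves $V$, so its restriction to $V$ has trace zero. That is, $\operatorname{tr}(PR)=\operatorname{tr}(PR^\top)=0$. Therefore $\sum_i\|PE_i\|^2=\operatorname{tr}(PJ)=\operatorname{tr}P=\dim V$. ∎

We now build the estimator. For $z\in[0,1]$, define $\phi(z)\in[0,1]^K$ by $\phi(z)_j=\min\{1,(Kz-j)^+\}$. Its entries are nondecreasing in $z$ and sum to $Kz$. Hence
$$\|\phi(z)\|^2\le K,\qquad\|\phi(z)-\phi(z')\|\le K|z-z'|.\tag{1}$$
Shifting $\phi(z)$ to the left gives $\phi((z-1/K)^+)$.

Fix a distribution $q$ on $I$ with full support. For $y\in[0,1]^I$, let $F(y)$ be the matrix whose row $i$ is $\sqrt{q_i}\,\phi(y_i)$. Then
$$\langle E_i,F(y)\rangle=K\sqrt{q_i}\,y_i.\tag{2}$$
For $s\in S$ and $\ell\in\{0,\dots,K\}$, define the rounded surplus vector $y^{s,\ell}$ by
$$y^{s,\ell}_i=(\lfloor K\nu_i(s)\rfloor-\ell)^+/K.$$
Let $V$ be the span of the matrices $F(y^{s,\ell})$. We have $F(y^{s,K})=0$, and $ZF(y^{s,\ell})=F(y^{s,\ell+1})$ for $\ell<K$. Thus $ZV\subseteq V$ and $\dim V\le|S|K$.

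With $P$ the orthogonal projection onto $V$, set
$$H_i=\frac{PE_i}{K\sqrt{q_i}},\qquad\sigma_i^2=K\|H_i\|^2.$$
Write $H_{i,a}$ for row $a$ of $H_i$. After choosing $a\sim q$ and seeing the surplus $y_a$, the investor estimates $y_i$ by
$$\hat y_i=\frac{\langle H_{i,a},\phi(y_a)\rangle}{\sqrt{q_a}}.\tag{3}$$
Neither $\sigma_i$ nor $\hat y_i$ requires knowledge of the state or the threshold.

**Lemma 3.5.** *We have $\sum_iq_i\sigma_i^2\le|S|$. Moreover, for any $s\in S$ and $\tau\in[0,1]$, the surpluses $y_i=(\nu_i(s)-\tau)^+$ satisfy*
$$\mathbf E\,\hat y_i^2\le\sigma_i^2,\qquad|\mathbf E\,\hat y_i-y_i|\le\frac1K+\frac{\sigma_i}{\sqrt K}.$$

*Proof.* By Lemma 3.4,
$$\sum_iq_i\sigma_i^2=\frac1K\sum_i\|PE_i\|^2=\frac{\dim V}{K}\le|S|.$$
By the Cauchy–Schwarz inequality and (1),
$$\mathbf E\,\hat y_i^2=\sum_a\langle H_{i,a},\phi(y_a)\rangle^2\le K\|H_i\|^2=\sigma_i^2.$$

For the bias, let $\bar y=y^{s,\lfloor K\tau\rfloor}$. The value and the threshold are both rounded down by less than $1/K$, so $|y_a-\bar y_a|\le1/K$ for every $a$. By (1), $\|F(y)-F(\bar y)\|^2\le\sum_aq_a=1$. Since $F(\bar y)\in V$, equation (2) gives $\langle H_i,F(\bar y)\rangle=\bar y_i$. Finally, $\mathbf E\,\hat y_i=\langle H_i,F(y)\rangle$. It follows that $|\mathbf E\,\hat y_i-\bar y_i|\le\|H_i\|=\sigma_i/\sqrt K$. ∎

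We feed these estimates to exponential weights. To cover Corollary 3.3 at the same time, we put the weights on a set $\Pi\subseteq I^T$ of *plans* that includes all constant plans. Theorem 3.1 uses the constant plans alone.

> **Algorithm 1.** Set $\eta=\sqrt{\log|\Pi|/(8|S|T)}$ and $K=\lceil\eta^{-2}\rceil$. Give every plan weight 1. In each round $t$:
>
> 1. Let $q_i$ be the fraction of the total weight on plans $\pi$ with $\pi_t=i$. Compute $H_i$, $\sigma_i$ and the bonus $b_i=\eta(1+\sigma_i^2)$.
> 2. Choose $a_t\sim q$, recover $y_t(a_t)=u_t(a_t)+c_{a_t}$, and compute the estimates (3).
> 3. Set $G_t(i)=\min\{\hat y_i,1/\eta\}+b_i-c_i$ if $b_i\le1$. Otherwise set $G_t(i)=1-c_i$.
> 4. Multiply the weight of each plan $\pi$ by $\exp(\eta G_t(\pi_t))$.

*Proof of Theorem 3.1.* We show that for every fixed sequence $(s_t,\tau_t)$ and every $\pi\in\Pi$,
$$\sum_tu_t(\pi_t)-\mathbf E\sum_tu_t(a_t)\le6\sqrt{|S|T\log|\Pi|}.\tag{4}$$
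The regret bound follows by conditioning on the states. If $\eta>1/2$, the right side exceeds $2T$ and (4) is trivial. So assume $\eta\le1/2$.

Let $\mathbf E_t$ denote expectation given the history before round $t$. We claim that for every $i$,
$$u_t(i)\le\mathbf E_tG_t(i)\le u_t(i)+2b_i,\qquad\eta\,\mathbf E_tG_t(i)^2\le2b_i.\tag{5}$$
If $b_i>1$, this is immediate from $y_t(i),c_i\in[0,1]$.

Suppose $b_i\le1$. By Lemma 3.5, the bias of $\hat y_i$ is at most $\eta^2+\eta\sigma_i\le\eta(1+\sigma_i^2/2)$. Since $(z-1/\eta)^+\le\eta z^2/4$ for all real $z$, clipping at $1/\eta$ lowers the mean by at most $\eta\sigma_i^2/4$. The clipped estimate thus has mean within $b_i$ of $y_t(i)$, which gives the first part of (5). Also $|b_i-c_i|\le1$, so $\mathbf E_tG_t(i)^2\le2\sigma_i^2+2=2b_i/\eta$. This proves the claim.

Next, $\eta G_t(i)\le3/2$, and $e^z\le1+z+z^2$ for all $z\le3/2$. So in round $t$ the logarithm of the total weight rises by at most $\sum_iq_i(\eta G_t(i)+\eta^2G_t(i)^2)$, where $q$ is that round's distribution. The total weight starts at $|\Pi|$ and ends at no less than the weight of $\pi$. Therefore
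$$\sum_tG_t(\pi_t)\le\frac{\log|\Pi|}\eta+\sum_t\sum_iq_i\big(G_t(i)+\eta G_t(i)^2\big).$$
Take expectations and apply (5). Lemma 3.5 gives $\sum_iq_ib_i\le\eta(1+|S|)\le2\eta|S|$ in every round, so
$$\sum_tu_t(\pi_t)-\mathbf E\sum_tu_t(a_t)\le\frac{\log|\Pi|}\eta+8\eta|S|T=2\sqrt{8|S|T\log|\Pi|}.$$
This proves (4). With constant plans, the main computation in a round is a projection onto the span of $|S|K$ vectors of length $|I|K$, and $K=O(|S|T)$. ∎

*Proof of Corollary 3.2.* The first bound follows from Theorem 3.1 and Lemma 2.1. For the second, divide $[0,1]^S$ into $T^{|S|}$ cubes of side $1/T$. Keep a cheapest investment from each cube that contains one. Every investment is matched, within $1/T$ in every round, by a kept one. Running Algorithm 1 on the kept investments gives $\mathrm{Reg}\le6|S|\sqrt{T\log T}+1$. ∎

*Proof of Corollary 3.3.* Let $\Pi$ consist of the plans with at most $L$ changes, so that $|\Pi|\le(|I|T)^{L+1}$. Let $\pi\in\Pi$ attain $\widetilde W^*_{\rm dyn}$. Sum Lemma 2.1 over $t$ with $i=\pi_t$ and $j=a_t$. Then apply (4) to $\pi$ and to the constant plan $0$. ∎

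### 3.2 On the Optimality of the Guarantee

The dependence on the number of states cannot be avoided, even when the allocation is efficient and $\beta=1$.

**Proposition 3.6.** *Let $m$ be an integer with $1\le m\le|S|/4$, and let $T\ge m|S|$. There is a set of at most $(|S|/m)^m$ free investments such that every learning algorithm has, on some instance of the second-price auction,*
$$\mathrm{Reg}\ge\widetilde W^*-\widetilde W_x\ge\tfrac1{30}\sqrt{m|S|T}.$$

Let $|S|\ge4$ and $T\ge|S|^2$. Taking $m=\lfloor|S|/4\rfloor$ gives a loss of $\Omega(|S|\sqrt T)$ with $\log|I|=O(|S|)$. This matches Theorem 3.1 up to a constant, and the second bound of Corollary 3.2 up to $O(\sqrt{\log T})$.

For sets of at most $k$ investments, where $|S|\le k\le2^{|S|}$, take $m=\min\{\lfloor\log k/\log|S|\rfloor,\lfloor|S|/4\rfloor\}$. Then Theorem 3.1 is optimal up to a factor $O(\sqrt{\log|S|})$.

### 3.3 On Other Truthful Mechanisms

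Suppose the investor also receives a **rebate** $r_t\in[0,1]$ that does not depend on her report. She then observes only
$$u_t(i)=(\nu_i(s_t)-\tau_t)^++r_t-c_i .$$
The mechanism is still truthful. Best responses are unchanged, as are the welfare and the regret of any given sequence of choices.

A standard example is the redistribution mechanism of Bailey (1997) and Cavallo (2006). With three bidders, it runs a second-price auction and pays each bidder one third of the lower of the other two bids.

**Theorem 3.7.** *Let $|S|=1$ and $k\ge3$.*

*(a) In every threshold auction with rebates, the investor can guarantee $\mathrm{Reg}=O(\min\{\sqrt{|I|T},T^{3/5}\})$.*

*(b) In the three-bidder Bailey–Cavallo mechanism, there is a set of at most $k$ investments such that every learning algorithm has, on some instance,*
$$\mathrm{Reg}\ge\widetilde W^*-\widetilde W_x=\Omega\big(\min\{\sqrt{kT},T^{3/5}\}\big).$$

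*(c) The lower bound in (b) also holds for a unit-demand investor in the VCG mechanism with two goods and Clarke payments.*

To see why rebates matter, write her payoff before costs as $\max\{r,\ v+(r-\tau)\}$. A low value $v$ reveals only $r$, and a high value reveals only $r-\tau$. The payoff of a value close to the threshold depends on the correlation between these two quantities. That correlation can be changed without affecting what any other investment sees. Without rebates, $r$ is constant and there is no correlation to hide.

## 4 Conclusion and Discussion

In a threshold auction, the welfare cost of learning is governed by the number of states. An investor with any number of options, who sees nothing but her utility, can reach the static guarantee up to a loss of $\widetilde O(|S|\sqrt T)$. A rebate or a second good can raise the loss to order $T^{3/5}$. For rebates the remedy is simple: if the rebate is reported separately, she can subtract it and Theorem 3.1 applies again.

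Several questions remain open. Our bounds for threshold auctions differ by logarithmic factors. With rebates, we have determined the optimal rate only for one state. Finally, Algorithm 1 runs in time polynomial in $|I|$, and it would be useful to know which succinctly described investment sets admit a faster implementation.

## References

- Akbarpour, M., Kominers, S. D., Li, K. M., Li, S., and Milgrom, P. (2023). Algorithmic mechanism design with investment. *Econometrica*.
- Alon, N., Cesa-Bianchi, N., Gentile, C., Mannor, S., Mansour, Y., and Shamir, O. (2017). Nonstochastic multi-armed bandits with graph-structured feedback. *SIAM Journal on Computing*.
- Audibert, J.-Y. and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.
- Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*.
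- Bailey, M. (1997). The demand revealing process: To distribute the surplus. *Public Choice*.
- Bartlett, P., Dani, V., Hayes, T., Kakade, S., Rakhlin, A., and Tewari, A. (2008). High-probability regret bounds for bandit online linear optimization. *COLT*.
- Bubeck, S., Cesa-Bianchi, N., and Kakade, S. (2012). Towards minimax policies for online linear optimization with bandit feedback. *COLT*.
- Cavallo, R. (2006). Optimal decision-making with minimal waste: Strategyproof redistribution of VCG payments. *AAMAS*.
- Cesa-Bianchi, N., Gaillard, P., Gentile, C., and Gerchinovitz, S. (2017). Algorithmic chaining and the role of partial feedback in online nonparametric learning. *COLT*.
- Chen, X., Han, Y., and Wang, Y. (2021). Adversarial combinatorial bandits with general non-linear reward functions. *ICML*.
- Dani, V., Hayes, T., and Kakade, S. (2007). The price of bandit information for online optimization. *NeurIPS*.
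- Dudley, R. (1974). Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*.
- Feng, Z., Podimata, C., and Syrgkanis, V. (2018). Learning to bid without knowing your value. *EC*.
- Guo, W., Jordan, M., and Vitercik, E. (2022). No-regret learning in partially-informed auctions. *ICML*.
- Kleinberg, R., Slivkins, A., and Upfal, E. (2019). Bandits and experts in metric spaces. *Journal of the ACM*.
- Li, C., Zhang, Q., and Zheng, W. (2025). From best responses to learning: Investment efficiency in dynamic environment. arXiv preprint.
- Lugosi, G., Markakis, M., and Neu, G. (2017). On the hardness of inventory management with censored demand data. arXiv:1710.05739.
- Rogerson, W. (1992). Contractual solutions to the hold-up problem. *Review of Economic Studies*.
- Weed, J., Perchet, V., and Rigollet, P. (2016). Online learning in repeated auctions. *COLT*.

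## A Missing Proofs in Sections 3.2 and 3.3

In every mechanism used for a lower bound, the allocation is efficient, and welfare differs from the investor's utility by a term she cannot affect. Hence
$$\widetilde W^*-\widetilde W_x=\max_i\mathbf E\sum_t[u_t(i)-u_t(a_t)]\le\mathrm{Reg},$$
and it suffices to bound the middle expression from below. We use the following standard lemma.

**Lemma A.1.** *Partition $I$ into $k\ge3$ classes, and let $N_j$ count the rounds in which class $j$ is chosen. Consider environments $0,1,\dots,k$, each i.i.d. across rounds. Suppose that environments $0$ and $j$ give the same feedback law to every investment outside class $j$. Suppose also that, for every investment in class $j$, the Kullback–Leibler divergence of its law under $0$ from its law under $j$ is at most $\kappa\le2k/(9T)$. Then $\frac1k\sum_j\mathbf E_jN_j\le2T/3$.*

*Proof.* By the chain rule, the divergence between the laws of the whole interaction is at most $\kappa\,\mathbf E_0N_j$. Pinsker's inequality gives
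$$\mathbf E_jN_j\le\mathbf E_0N_j+T\sqrt{\kappa\,\mathbf E_0N_j/2}.$$
Average over $j$, using $\sum_jN_j=T$ and the concavity of the square root. The result is at most $T/k+T\sqrt{\kappa T/(2k)}\le2T/3$. ∎

*Proof of Proposition 3.6.* Let $n\ge4$ be the power of two with $n\le|S|/m<2n$. Put $k=n-1$, so that $k\ge3|S|/(8m)$. Let $\chi_1,\dots,\chi_k\in\{\pm1\}^n$ be the nonconstant rows of the Sylvester–Hadamard matrix. They are pairwise orthogonal and each sums to zero. Put $\chi_0=0$.

Label $mn$ of the states by pairs $(\ell,z)\in[m]\times[n]$, and give the others probability zero. All competing bids are zero. For each $a\in[k]^m$ there is a free investment with
$$\nu_a(\ell,z)=\tfrac12\big(1+\chi_{a_\ell}(z)\big).$$

Let $\Delta=\frac16\sqrt{k/T}$. Since $T\ge m|S|\ge m^2k$, we have $m\Delta\le1/6$. For $\theta\in\{0,\dots,k\}^m$, environment $\theta$ draws state $(\ell,z)$ with probability $(1+2m\Delta\chi_{\theta_\ell}(z))/(mn)$. The utility of $a$ is then a Bernoulli variable with mean
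$$\tfrac12+\Delta\,|\{\ell:a_\ell=\theta_\ell\}|\in[\tfrac12,\tfrac23].$$

Fix $\ell$ and the other coordinates of $\theta$, and classify the investments by $a_\ell$. Changing $\theta_\ell$ from $0$ to $j$ affects only class $j$. The divergence is at most $\Delta^2/(\frac23\cdot\frac13)\le6\Delta^2=k/(6T)$, so Lemma A.1 applies.

For $\theta$ uniform on $[k]^m$, each coordinate is therefore chosen wrongly in at least $T/3$ rounds in expectation. For some $\theta$, the expected loss against investment $\theta$ is at least
$$m\Delta T/3=m\sqrt{kT}/18\ge\sqrt{m|S|T}/30.\qquad∎$$

*Proof of Theorem 3.7(a).* Audibert and Bubeck (2009) give a bandit algorithm with expected regret $O(\sqrt{kT})$ for $k$ arms and any fixed sequence of rewards in a known interval of constant length. This gives the first bound. For the second, we apply their algorithm to a subset of $I$.

Write investments as pairs $(v,c)$. Call $(\alpha,v)\in[0,1]^2$ *active* if some $(v,c)\in I$ maximizes $\alpha v-c$ over $I$. Adding the two optimality inequalities shows that any two active pairs satisfy $(\alpha-\alpha')(v-v')\ge0$. The cells of an $n\times n$ grid that contain active pairs therefore form a chain, and there are at most $2n-1$ of them. For each such cell, choose one active pair and keep the corresponding investment.

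Let $(v,c)$ be best in hindsight, and let $\alpha$ be the fraction of rounds with $\tau_t\le v$. Let $(v_1,c_1)$ maximize $\alpha v_1-c_1$ over $I$. Let $(\alpha_2,v_2)$ be the chosen pair in the cell of $(\alpha,v_1)$, with kept investment $(v_2,c_2)$. Since $\alpha_2v_2-c_2\ge\alpha_2v_1-c_1$,
$$(\alpha v-c)-(\alpha v_2-c_2)\le(\alpha v_1-c_1)-(\alpha v_2-c_2)\le(\alpha-\alpha_2)(v_1-v_2)\le n^{-2}.$$

The surplus of $v_2$ is at least $v_2-\tau_t$ when $\tau_t\le v$, and at least zero otherwise. So the total utility of $(v_2,c_2)$ is within $T/n^2$ of that of $(v,c)$. The regret is $O(\sqrt{nT}+T/n^2)$, which is $O(T^{3/5})$ for $n=\lceil T^{1/5}\rceil$. ∎

*Proof of Theorem 3.7(b).* Two competing bids $\tau$ and $3r$ produce any threshold and rebate with $0\le3r\le\tau\le1$. Replace $k$ by $\min\{k,\lceil T^{1/5}\rceil+2\}$, so that $k\le4T^{1/5}$. Set
$$h=\frac1{12k},\qquad v_j=\frac12+jh\quad(j\in[2k]),\qquad\lambda=\min\Big\{1,\sqrt{k^5/(7T)}\Big\}.$$

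In each round, draw three independent variables. Let $J$ be uniform on $[2k]$, let $B$ be uniform on $\{0,1\}$, and let $X$ have the probability mass function
$$f(z)=\frac{\min\{z,2k-z\}^2}{M}\quad(z=0,\dots,2k),\qquad M=\frac{k(2k^2+1)}3,$$
with $f=0$ elsewhere. The rebate is $r=h(X+B)\le1/6$.

In environment $0$, the threshold is $\tau=v_J$. Environment $\theta\in[k]$ is the same, except that a round with $J=\theta$ is *perturbed* independently with probability $\lambda$. In a perturbed round, $\tau=v_\theta+h(2B-1)$. In all cases $1/2\le\tau\le1$, so the pair $(\tau,r)$ is feasible.

Investment $j\in[k]$ has value $v_j$ and cost $c_j=\mathbf E(v_j-v_J)^+$. Thus $c_1=0$, and all investments have the same expected utility in environment $0$. In a round with $J=\theta$, the payoffs before costs are as follows.

| Investment | Unperturbed | Perturbed |
|---|---|---|
| $j<\theta$ | $h(X+B)$ | $h(X+B)$ |
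| $j=\theta$ | $h(X+B)$ | $h(X+1)$ |
| $j>\theta$ | $v_j-v_\theta+h(X+B)$ | $v_j-v_\theta+h(X+1-B)$ |

Since $B$ and $1-B$ have the same law, only the feedback law of investment $\theta$ changes. Its expected utility rises by
$$\Delta=\frac\lambda{2k}\cdot\frac h2=\frac\lambda{48k^2}.$$

Its payoff before costs, divided by $h$, is an integer. Let $p_0$ and $p_\theta$ be the laws of this integer in the two environments. Then
$$p_\theta(z)-p_0(z)=\frac\lambda{4k}\big(f(z-1)-f(z)\big),\qquad p_\theta(z)\ge\frac{f(z-1)+f(z)}4.$$
The inequality holds because $J>\theta$ with probability at least $1/2$, and in that case the integer is $X+B$.

Bound the Kullback–Leibler divergence by the $\chi^2$ divergence, and use $(a-b)^2/(a+b)\le2(\sqrt a-\sqrt b)^2$. This gives
$$\mathrm{KL}(p_0\|p_\theta)\le\frac{\lambda^2}{2k^2}\sum_z\Big(\sqrt{f(z)}-\sqrt{f(z-1)}\Big)^2=\frac{\lambda^2}{kM}\le\frac{3\lambda^2}{2k^4}\le\frac{2k}{9T}.$$

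By Lemma A.1, for some $\theta$ the expected loss against investment $\theta$ is at least
$$\frac{\Delta T}3=\frac1{144}\min\Big\{\frac T{k^2},\sqrt{\frac{kT}7}\Big\}.$$
Here $T/k^2\ge T^{3/5}/16$, and $\sqrt{kT}\ge T^{3/5}$ if $k$ was reduced, so this has the claimed order. Some realization of the competing bids gives at least this loss, and that realization is a single-state instance. ∎

*Proof of Theorem 3.7(c).* Keep the investments and the pairs $(\tau,r)$ from part (b). Under investment $j$, the investor values the first good at $1/6$ and the second at $v_j$, and she can use only one. One rival wants only the first good, at value $1/6-r\ge0$. Another wants only the second, at value $\tau-r\ge0$.

Her Clarke price for each good is the corresponding rival's value. Her payoff before costs is therefore
$$\max\{0,\ r,\ v_j-\tau+r\}=(v_j-\tau)^++r,$$
exactly as in part (b). Welfare equals her utility plus the two rivals' values, so the same lower bound applies. ∎
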